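\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Private Stationary Points of Convex Losses with\\ Iterated-Logarithmic Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of privately finding a stationary point of a convex empirical risk grows with the condition number $\kappa$. Existing algorithms pay a power of $\log\kappa$ or more. We give an $(\eps,\delta)$-differentially private algorithm that, on $n$ samples with $G$-Lipschitz losses in dimension $d$, reaches gradient norm $\widetilde O(Gd^2\log^*\kappa/(n\eps))$, where $\log^*$ is the iterated logarithm. The factor $\log^*\kappa$ is necessary. Under concentrated differential privacy the same method shows that the optimal dependence is $\sqrt{\log\kappa}$, while under pure differential privacy it is $\log\kappa$. The algorithm visits at most $d$ of the $\log\kappa$ length scales of the problem and removes one dimension at each. It also applies to nonsmooth losses.
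\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} is the standard guarantee for models fitted to sensitive data, and the excess risk that it costs in convex problems is well understood \cite{CMS,KST,BST}. For many convex models, however, the property of interest is the first-order optimality condition. In logistic regression it says that the predictions match the empirical moments of the features. In quantile regression it says that each group has the intended coverage. When the problem is badly conditioned, small excess risk implies neither.

Formally, given a dataset $D=(z_1,\dots,z_n)$, we want a private point $\hat x\in\R^d$ with
\begin{equation}\label{eq:erm}
\|\nabla F(\hat x)\|\le\alpha,\qquad\text{where } F(x):=\frac1n\sum_{i=1}^n f(x;z_i).
\end{equation}
Each loss is convex, $G$-Lipschitz and $L$-smooth, and $F$ has a minimizer of norm at most $R$. We call $\kappa=LR/G$ the condition number. It compares the size of the search region with the distance $G/L$ over which a gradient can change completely.

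Arora et al.\ \cite{Arora} showed that the cost of privacy for convex stationarity is of order $G\sqrt d/(n\eps)$, up to logarithmic factors that include a power of $\log\kappa$. These factors come from recursive regularization \cite{AZ,Foster}, which passes through the length scales one at a time. Every scale adds error and consumes privacy budget. The special case of a private median on the line is known to cost only about $\log^*\kappa$ \cite{BNSV,CLNSS}. To our knowledge, \emph{it was open, even in the plane, whether general convex losses force a power of $\log\kappa$.}

Methods for medians extend to higher dimensions when the acceptable outputs form a convex set \cite{BMNS,KMST,NTY}. Here they do not. The function $\max\{x_2,\,2\alpha|x_1|-x_2\}$ has a subgradient of norm $\alpha$ at both $(-1,\alpha)$ and $(1,\alpha)$, but its gradient at their midpoint has norm $1$. The nearly stationary points form a valley that can bend at many scales.

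We show that it suffices to work at $d$ scales. Our algorithm jumps directly to the scale of the valley. There it selects three nearly collinear, nearly stationary points. They certify that one directional derivative is small throughout a smaller ball, so that direction can be frozen and the dimension drops by one.

\paragraph{Contribution.} Table~\ref{tab} summarizes the results.
\begin{itemize}
\item We introduce \emph{Locate-and-Freeze} (Algorithm~\ref{alg}). It reduces \eqref{eq:erm} to at most $d$ rough estimates of a location and a scale. The error added by the reduction does not depend on $\kappa$ (Theorem~\ref{thm:utility}).
\item Under $(\eps,\delta)$-DP we replace the power of $\log\kappa$ by $\log^*\kappa$, with polynomial dependence on $d$ (Theorem~\ref{thm:approx}). Under zero-concentrated DP (zCDP) we obtain $\sqrt{\log\kappa}$ (Theorem~\ref{thm:zcdp}).
\item Standard reductions give matching lower bounds in $\kappa$ (Theorem~\ref{thm:lower}). This settles the dependence on the condition number in every fixed dimension: up to constants for pure DP and zCDP, and up to a factor $O(\log^3(\log^*\kappa/\delta))$ for $(\eps,\delta)$-DP.
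\end{itemize}
The results are information-theoretic, since the algorithm searches a net of size exponential in $d$. The powers of $d$ in the last two rows of the table do not match. For large $d$ and moderate $\kappa$, the bound of \cite{Arora} remains the better one.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Privacy & Lower bound & Upper bound\\
\midrule
$\eps$-DP & $d\log\kappa/\eps$ & $d\log\kappa/\eps$\\
$\rho$-zCDP & $\sqrt{d\log\kappa}/\sqrt\rho$ & $(d\sqrt{\log\kappa}+d^2\log 2d)/\sqrt\rho$\\
$(\eps,\delta)$-DP & $\log^*\kappa/\eps$ & $d^2\log^*\kappa\cdot\log^3(d\log^*\kappa/\delta)/\eps$\\
\bottomrule
\end{tabular}
\caption{\textbf{Gradient norm attainable with probability $3/4$}, in units of $G/n$ and up to absolute constants. All entries are capped at $n$.}\label{tab}
\end{table}

\paragraph{Notation.} Norms are Euclidean and $B(x,r)$ is a closed ball. The letter $C$ denotes absolute constants that may change between occurrences. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$. Throughout, $s:=2G/n$.

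\section{Preliminaries}

Privacy will hold for every dataset. The second assumption below is used only for utility, and the third only where stated.

\begin{asmp}\label{a:lip}
Each $f(\cdot;z):\R^d\to\R$ is convex and $G$-Lipschitz.
\end{asmp}
\begin{asmp}\label{a:min}
$F$ has a minimizer in $B(0,R)$.
\end{asmp}
\begin{asmp}\label{a:smooth}
Each $f(\cdot;z)$ has an $L$-Lipschitz gradient.
\end{asmp}

Let $H$ be a finite convex function on an affine subspace $W$. Its subgradients lie in the direction space of $W$. Its \emph{slope} and its set of $\eta$-stationary points are
\begin{equation}\label{eq:slope}
|\partial H|(x):=\min_{g\in\partial H(x)}\|g\|=\sup_{y\in W\setminus\{x\}}\frac{(H(x)-H(y))_+}{\|x-y\|},\qquad A_H(\eta):=\{x\in W:|\partial H|(x)\le\eta\}.
\end{equation}
The slope is lower semicontinuous, and it is zero if $W$ is a single point. If $H$ is strongly convex, $A_H(\eta)$ is nonempty and compact.

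\begin{defn}[\textbf{Near-stationarity}]
A point is $(\alpha,\Delta)$-stationary if it lies within distance $\Delta$ of $A_F(\alpha)$.
\end{defn}
This notion needs no smoothness \cite{DD}. We set $\kappa:=\max\{4,R/\Delta\}$. For smooth losses we always take $\Delta=G/L$.

\begin{defn}[\textbf{DP and zCDP} \cite{DMNS,BS}]
Two datasets are neighbors if they differ in one entry. A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\eps\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors and events. It is $\eps$-DP if $\delta=0$. It is $\rho$-zCDP if, for all neighbors and all $p>1$, the R\'enyi divergence of order $p$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $p\rho$.
\end{defn}

The \emph{sensitivity} of a statistic is its largest change between neighbors.

\begin{lemma}[\textbf{Standard privacy facts}]\label{lem:facts}\leavevmode
\begin{enumerate}
\item[(a)] \cite{MT} Given $N$ scores of sensitivity $s$, the exponential mechanism is $\eps$-DP. With probability $1-\beta$ it selects a score within $(2s/\eps)\log(N/\beta)$ of the smallest.
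\item[(b)] \cite{DRV} Let $\eps\le1$ and $\delta\le1/2$. An adaptive composition of $2d$ mechanisms that are each $\big(\eps/(8\sqrt{d\log(2/\delta)}),\,\delta/(4d)\big)$-DP is $(\eps,\delta)$-DP.
\item[(c)] \cite{BS,FZ} An $\eps$-DP mechanism is $\eps^2/2$-zCDP. Adding $\mathcal N(0,\gamma^2)$ to a statistic of sensitivity $s'$ is $s'^2/(2\gamma^2)$-zCDP. A composition whose adaptively chosen zCDP parameters sum to at most $\rho$ on every run is $\rho$-zCDP.
\item[(d)] \cite{Vadhan,BS} For datasets differing in at most $J$ entries, the parameters $(\eps,\delta)$ become $(J\eps,Je^{J\eps}\delta)$, and $\rho$ becomes $J^2\rho$.
\end{enumerate}
\end{lemma}

\section{The Locate-and-Freeze algorithm}

The algorithm maintains a \emph{state} $(W,H,o,b)$. Here $W$ is an affine subspace, $o\in W$, $b>0$, and $H$ is the restriction of $F+q$ to $W$ for a strongly convex quadratic $q$. The objects $W,q,o,b$ are computed from earlier private outputs, so we treat them as public. For a fixed parameter $\eta>0$, a state is \emph{valid} if $A_H(\eta)\subseteq B(o,b)$.

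The first step of each round finds the rough position and size of $A_H(\eta)$.

\begin{defn}[\textbf{Locator}]\label{def:loc}
Fix a slack $\omega\ge1$ and let $r_i:=2^i\Delta/\omega$. A locator receives a state with $\dim W\ge1$ and $b>\Delta$. Let $I$ be the least index with $r_I\ge2b$. The locator returns $c\in W$ and $r\in\{r_0,\dots,r_I\}$. It succeeds if
\[
\textup{(L1)}\ \ \dist(c,A_H(\eta))\le\omega r,\qquad\qquad \textup{(L2)}\ \ r=r_0\ \text{ or }\ \diam A_H(\eta)\ge r/2 .
\]
\end{defn}
Note that $r<4b$ always holds. The slack will enter the error only through $\log\omega$, so a crude locator suffices.

The second step selects a direction to freeze. Put
\begin{equation}\label{eq:par}
\theta:=\frac1{100d^2},\qquad \ell:=\frac{\theta r}{384}.
\end{equation}
For a point $m\in W$ and a unit direction $u$ of $W$, define
\begin{equation}\label{eq:score}
S(m,u):=\max_{i\in\{-1,0,1\}}\ \min\big\{|\partial H|(x): x\in W\cap B(m+i\ell u,\theta\ell)\big\}.
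\end{equation}
Let $\mathcal G(c,r)$ be the product of a $(\theta\ell/4)$-net of $W\cap B(c,(\omega+1)r)$ and a $(\theta/4)$-net of the unit directions of $W$. By the volume bound on nets, we may take $\log|\mathcal G(c,r)|\le Cd\log(2\omega d)$.

\begin{algorithm}[h]
\caption{\textbf{Locate-and-Freeze}}\label{alg}
\begin{algorithmic}[1]
\State Input: $D,R,\Delta,\eta,\eps_1$ and a locator
\State $W\gets\R^d$, \ $H\gets F+\frac{\eta}{2R}\|\cdot\|^2$, \ $o\gets0$, \ $b\gets3R$
\While{$\dim W\ge1$ and $b>\Delta$}
\State \textbf{release} $(c,r)$ by running the locator on $(W,H,o,b)$
\State \textbf{if} $r=r_0$ \textbf{then return} $c$
\State \textbf{release} $(m,u)\in\mathcal G(c,r)$ by the $\eps_1$-DP exponential mechanism with score $S$\label{ln:em}
\State $W\gets\{x\in W:\ip{x-m}{u}=0\}$, \ $H\gets H|_W+\frac{20d\eta}{\ell}\|\cdot-m\|^2$, \ $o\gets m$, \ $b\gets\ell$
\EndWhile
\State \textbf{return} $o$
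\end{algorithmic}
\end{algorithm}

\section{Theoretical results for Locate-and-Freeze}\label{sec:theory}

We state the guarantees for an arbitrary locator. The proofs are in Appendix~\ref{app:theory}.

\begin{thm}[\textbf{Privacy Guarantee}]\label{thm:privacy}
Under Assumption~\ref{a:lip}, every slope $|\partial H|(x)$ and every score $S(m,u)$ has sensitivity at most $s$. Hence Algorithm~\ref{alg} is an adaptive composition of at most $d$ locator calls and at most $d$ mechanisms that are $\eps_1$-DP.
\end{thm}

\begin{thm}[\textbf{Utility Guarantee}]\label{thm:utility}
Let Assumptions~\ref{a:lip} and~\ref{a:min} hold. Suppose that the locator succeeds with probability at least $1-\beta_1$ on every valid state, and that
\begin{equation}\label{eq:eta}
\eta\ge Csd\log(2\omega d/\beta_1)/\eps_1 .
\end{equation}
Then the output of Algorithm~\ref{alg} is $(31\sqrt d\,\eta,\Delta)$-stationary with probability at least $1-2d\beta_1$.
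\end{thm}

Two deterministic lemmas underlie this theorem. The first says that a long valley contains an almost straight piece, only polynomially shorter in $d$.

\begin{lemma}[\textbf{Three collinear points}]\label{lem:three}
Let $H$ be finite and convex on $W$, and let $x_1,x_2\in A_H(\eta)$ satisfy $\|x_1-x_2\|\ge r/4$. Then there are $m\in W\cap B(x_1,r)$ and a unit direction $u$ such that $m-\ell u$, $m$ and $m+\ell u$ all lie within $\theta\ell/2$ of $A_H(9\eta)$.
\end{lemma}

The second says that freezing such a direction adds only a fixed amount to the squared slope.

\begin{lemma}[\textbf{Freezing a direction}]\label{lem:freeze}
Suppose $S(m,u)\le a$, where $a>0$. Let $W'=\{x\in W:\ip{x-m}{u}=0\}$ and $H'=H|_{W'}+\frac{2ad}{\ell}\|\cdot-m\|^2$. Every $y\in W'$ with $|\partial H'|(y)\le3a\sqrt d$ satisfies
\[
|\partial H|(y)^2\le|\partial H'|(y)^2+7a^2 .
\]
Moreover, $A_{H'}(a)\subseteq B(m,\ell)$.
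\end{lemma}

\begin{remark}[\textbf{The role of the three points}]
The two outer points bound the derivative along $u$ from both sides. The middle point lets us add a very strong regularizer at little cost. That regularizer keeps all later rounds in the region where the bound along $u$ holds.
\end{remark}

For smooth losses, one step of objective perturbation \cite{CMS,KST} converts near-stationarity into a small gradient.

\begin{lemma}[\textbf{Smooth losses}]\label{lem:finish}
Under Assumptions~\ref{a:lip} and~\ref{a:smooth}, there is an $\eps$-DP mechanism that takes a public point $c$ and returns $\hat x$ with the following property. If $c$ is $(\alpha,G/L)$-stationary, then with probability $1-\beta$,
\[
\|\nabla F(\hat x)\|\le2\alpha+10G(d+\log(1/\beta))/(n\eps).
\]
\end{lemma}

\section{Examples for Locate-and-Freeze}\label{sec:examples}

Condition \eqref{eq:eta} does not involve $\kappa$, so the locator alone determines the dependence on the condition number. We give one locator for each of two privacy notions. The details and proofs are in Appendix~\ref{app:examples}.

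\subsection{Example 1: approximate differential privacy}

Draw $\xi$ from the direction space of $W$ with density proportional to $e^{-\|\xi\|/\tau}$. Let $\mu_D$ be the law of the \emph{tilted minimizer}
\begin{equation}\label{eq:tilt}
X:=\operatorname*{arg\,min}_{x\in W}\ H(x)-\ip{\xi}{x}.
\end{equation}
Its slope is at most $\|\xi\|$. Releasing $X$ would not be private enough, because $X$ can land on a kink contributed by a single sample. It is, however, stable in total variation, with no smoothness assumption.

\begin{lemma}[\textbf{Stability of tilted minimizers}]\label{lem:tv}
Under Assumption~\ref{a:lip}, neighbors $D,D'$ satisfy $\mathrm{TV}(\mu_D,\mu_{D'})\le G/(n\tau)$.
\end{lemma}

Independent copies of $X$ therefore form a synthetic dataset in which one real sample affects only a few entries. The locator runs two private algorithms on this dataset. A median of pairwise distances gives $r$, and a histogram gives $c$.

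\begin{thm}[\textbf{Iterated-logarithmic dependence}]\label{thm:approx}
Let $0<\delta\le\eps\le1$ and $\delta,\beta\le1/2$, and put $\Gamma:=\log(2d\log^*\kappa/(\beta\delta))$. Under Assumptions~\ref{a:lip} and~\ref{a:min}, there is an $(\eps,\delta)$-DP algorithm whose output $\hat x$ is $(\alpha,\Delta)$-stationary with probability $1-\beta$, where
\[
\alpha=C\,\frac{G\,d^2\,\Gamma^3\log^*\kappa}{n\eps}.
\]
If Assumption~\ref{a:smooth} also holds and $\Delta=G/L$, the guarantee can be replaced by $\|\nabla F(\hat x)\|\le\alpha$.
\end{thm}

\begin{remark}[\textbf{Why we sample}]
The scale could also be found by private optimization of a quasi-concave score. General quasi-concave scores cost about $2^{\log^*\kappa}$ \cite{CLNSS}. Lemma~\ref{lem:tv} uses the convexity of each individual loss to reduce the task to an ordinary median.
\end{remark}

\subsection{Example 2: concentrated differential privacy}

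Here the locator finds $r$, and then each coordinate of $c$, by binary search with Gaussian noise. A round that shrinks the radius from $b$ to $r$ spends a budget that grows like $d\log(b/r)$. The budget is thus divided unevenly among the rounds, and the total telescopes.

\begin{thm}[\textbf{Square-root-logarithmic dependence}]\label{thm:zcdp}
Let $\rho\le1$ and $\beta\le1/2$. Under Assumptions~\ref{a:lip} and~\ref{a:min}, there is a $\rho$-zCDP algorithm whose output $\hat x$ is $(\alpha,\Delta)$-stationary with probability $1-\beta$, where
\[
\alpha=C\,\frac{G\big(d\sqrt{\log\kappa}+d^2\log(2d/\beta)\big)}{n\sqrt\rho}.
\]
If Assumption~\ref{a:smooth} also holds and $\Delta=G/L$, the guarantee can be replaced by $\|\nabla F(\hat x)\|\le\alpha$.
\end{thm}

\section{Lower bounds}

The next theorem follows from packing arguments \cite{HT,BS} and the interior point lower bound of \cite{BNSV}. Its proof is in Appendix~\ref{app:lower}.

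\begin{thm}[\textbf{Necessary dependence on $\kappa$}]\label{thm:lower}
There are absolute constants $c_1,\kappa_0>0$ such that the following holds when $\kappa=LR/G\ge\kappa_0$. Suppose an algorithm attains $\|\nabla F(\hat x)\|\le\alpha$ with probability $3/4$ on every instance satisfying Assumptions~\ref{a:lip}--\ref{a:smooth}. Then $\alpha\ge c_1G\min\{1,Q/n\}$, where
\begin{enumerate}
\item[(a)] $Q=d\log\kappa/\eps$ if the algorithm is $\eps$-DP with $\eps\le1$;
\item[(b)] $Q=\sqrt{d\log\kappa/\rho}$ if it is $\rho$-zCDP with $\rho\le1$;
\item[(c)] $Q=\log^*\kappa/\eps$ if it is $(\eps,\delta)$-DP with $\eps\le1/5$ and $\delta\le\eps/(13(\log^*\kappa)^2)$.
\end{enumerate}
\end{thm}

\begin{remark}[\textbf{Pure DP}]
Part (a) is matched by a routine argument, in the spirit of \cite{RA}. Run the exponential mechanism on a $\Delta$-net of $B(0,R)$ with score $\min_{y\in B(x,\Delta)}|\partial F|(y)$. The net has at most $(3\kappa)^d$ points, one of which has score zero. Lemmas~\ref{lem:facts}(a) and~\ref{lem:finish} then give the first upper bound of Table~\ref{tab}.
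\end{remark}

\section{Related work}

\paragraph{Stationary points of convex functions.} Allen-Zhu \cite{AZ} introduced recursive regularization,and Foster et al.\ \cite{Foster} used it to show that the sample complexity depends at most polylogarithmically on smoothness. Davis and Drusvyatskiy \cite{DD} treated nonsmooth losses, and Arora et al.\ \cite{Arora} gave the private version, stated for the population gradient. Objective perturbation \cite{CMS,KST} on its own needs a regularizer proportional to $L$, which gives an error linear in $\kappa$.

Areces, Duchi and Sommers \cite{ADS} use randomly tilted minimizers to find stationary points without privacy. They note the resemblance to objective perturbation and ask whether their techniques can strengthen its privacy guarantees. Lemma~\ref{lem:tv} concerns the same kind of estimator. Its proof is the change of variables of \cite{CMS}, used only in the direction where the Jacobian has a favorable sign, and we do not claim that calculation as new.

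\paragraph{Private medians and their extensions.} Beimel, Nissim and Stemmer \cite{BNS} first obtained a $2^{O(\log^*)}$ dependence on the domain size for private thresholds. Bun et al.\ \cite{BNSV} proved the $\log^*$ lower bound, and Cohen et al.\ \cite{CLNSS} nearly matched it. The works \cite{BMNS,KMST,NTY} handle quasi-concave problems in higher dimensions by fixing one coordinate at a time. We also remove one dimension per round, but our directions depend on the data and must be certified.

Our first locator is a form of sample-and-aggregate \cite{NRS}, with random tilts in place of subsamples. The work \cite{NTY} uses subsampling to avoid the $2^{\log^*}$ barrier. Estimating a scale from pairwise differences, and then a location from a histogram, follows Karwa and Vadhan \cite{KV}.

\section{Conclusion and future work}

In every fixed dimension, the cost of privately finding a stationary point of a convex empirical risk grows like $\log\kappa$ under pure DP, like $\sqrt{\log\kappa}$ under zCDP, and essentially like $\log^*\kappa$ under approximate DP. These are the rates of a one-dimensional median, and they can be attained with polynomial dependence on $d$.

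Two questions remain open. The first is the joint dependence on $d$ and $\kappa$; in particular, we do not know whether $\sqrt{d\log\kappa}$ is attainable under zCDP. The second is whether the same bounds can be reached in polynomial time.

\appendix

\section{Technical lemmas}\label{app:tech}

We use three facts about finite convex functions \cite[Sections 23--24]{Rock}. Subdifferentials add. The subdifferential of a restriction to an affine subspace is the orthogonal projection of the subdifferential. Finally, subdifferentials are monotone: $\ip{g-g'}{x-x'}\ge0$ for $g\in\partial H(x)$ and $g'\in\partial H(x')$.

An \emph{interior point} of a list is any value between its minimum and its maximum.

\begin{lemma}[\textbf{Private interior point}]\label{lem:ip}
Let $\mathcal X$ be a finite ordered set with $|\mathcal X|\ge2$.
\begin{enumerate}
\item[(a)] \cite{CLNSS} For $\eps\le1$, there is an $(\eps,\delta)$-DP algorithm that returns an interior point with probability $1-\beta$, given at least $C\eps^{-1}\log^*|\mathcal X|\cdot\log^2(2\log^*|\mathcal X|/(\beta\delta))$ elements of $\mathcal X$.
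\item[(b)] \cite{BNSV} If a $(1/5,1/(50N^2))$-DP algorithm returns an interior point of every list in $\mathcal X^N$ with probability $3/4$, then $N\ge c_0\log^*|\mathcal X|$, where $c_0\in(0,1]$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Stability-based histogram} \cite{Vadhan,KV}]\label{lem:hist}
Fix a countable partition and $\eps\le1$. There is an $(\eps,\delta)$-DP algorithm with the following guarantee. Given at least $C\eps^{-1}\log(2/(\eps\beta\delta))$ independent samples from a law that gives some cell mass at least $1/5$, it returns a cell of mass at least $1/10$ with probability $1-\beta$.
\end{lemma}

\begin{lemma}[\textbf{Noisy binary search} \cite{KK,GP}]\label{lem:nbs}
Let $\phi:\{1,\dots,N\}\to\R$ be nondecreasing, and suppose a query at $i$ returns $\phi(i)+\mathcal N(0,\gamma^2)$. With at most $C\log((N+2)/\beta)$ queries, one can output $i\in\{0,\dots,N\}$ such that, with probability $1-\beta$,
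\[
\phi(i)\le\gamma\ \text{ unless } i=0,\qquad\text{and}\qquad \phi(i+1)\ge-\gamma\ \text{ unless } i=N.
\]
\end{lemma}
\begin{proof}
Given coins with biases $0=p_0\le\dots\le p_{N+1}=1$, the algorithm of \cite{GP} uses this many flips. With probability $1-\beta$ it finds $i$ such that $[p_i,p_{i+1}]$ meets $(3/8,5/8)$. Use the sign of a query as the coin. Then $p_i<5/8$ implies $\phi(i)\le\gamma$, and $p_{i+1}>3/8$ implies $\phi(i+1)\ge-\gamma$.
\end{proof}

\begin{lemma}[\textbf{Comparison of tilted minimizers}]\label{lem:density}
Let $H_0$ be finite and $\lambda$-strongly convex on $W$. Let $\psi$ be convex and $G'$-Lipschitz. Let $\mu_0$ and $\mu_1$ be the laws of \eqref{eq:tilt} for $H_0$ and $H_0+\psi$. Then $\mu_1\ge e^{-G'/\tau}\mu_0$. If $\psi$ has an $L'$-Lipschitz gradient, then also $\mu_1\le e^{G'/\tau}(1+L'/\lambda)^d\mu_0$.
\end{lemma}
\begin{proof}
If $H$ is strongly convex and twice continuously differentiable, then $\nabla H$ is a diffeomorphism onto the direction space. So $X=(\nabla H)^{-1}(\xi)$ has density
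\[
Z^{-1}e^{-\|\nabla H(x)\|/\tau}\det\nabla^2H(x),
\]
where $Z$ does not depend on $H$. Adding a twice continuously differentiable $\psi$ changes the exponent by at most $G'/\tau$. It multiplies the determinant by a factor that is at least $1$, and at most $(1+L'/\lambda)^d$ if $\nabla^2\psi\preceq L'I$.

In general, convolve $H_0$ and $\psi$ with smooth probability densities of shrinking compact support. This preserves all the hypotheses. The smoothed functions converge locally uniformly, so by strong convexity their tilted minimizers converge for every $\xi$. The laws therefore converge weakly. Testing against bounded nonnegative continuous functions shows that both inequalities pass to the limit.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof for Theorem~\ref{thm:privacy}}

Fix the earlier outputs, and hence $W$ and $q$. Replacing one sample changes $H$ by an $s$-Lipschitz function. By the supremum formula in \eqref{eq:slope}, every slope changes by at most $s$. Minima and maxima over public sets preserve this bound. Thus line~\ref{ln:em} is $\eps_1$-DP. Each completed round lowers $\dim W$ by one, so there are at most $d$ rounds. \qed

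\subsection{Proof for Lemma~\ref{lem:three}}

Translate so that $x_1=0$ and $H(0)=0$. Put $v=x_2/\|x_2\|$, $r'=r/4$ and $M=24/\theta$. Then $M$ is an integer and $\ell=r'/(4M)$.

\emph{Step One: a convex profile.} Since $0\in A_H(\eta)$, we have $H(x)\ge-\eta\|x\|$ for all $x$. Since $x_2\in A_H(\eta)$, we have $H(x_2)\le\eta\|x_2\|$. By convexity, $H(tv)\le\eta t$ for $t\in[0,r']$. Define
\[
\Phi(x):=H(x)+2\eta\|x\|\ \ge\ \eta\|x\|,\qquad \psi(t):=\min\{\Phi(x):x\in W,\ \ip{x}{v}=t\}.
\]
The minimum is attained, say at $x(t)$. The function $\psi$ is finite, convex and nonnegative, and $\psi(0)=0$. For $t\in[0,r']$ we have $\psi(t)\le\Phi(tv)\le3\eta t$, and hence $\|x(t)\|\le3t$. The right derivative of $\psi$ satisfies
\[
0\le\psi'_+(0)\le\psi'_+(r'/2)\le\frac{\psi(r')-\psi(r'/2)}{r'/2}\le6\eta .
\]

\emph{Step Two: a nearly affine piece.} Split $[0,r'/2]$ into $M$ intervals of length $2\ell$. On one of them, say $[t,t+2\ell]$, the derivative $\psi'_+$ increases by at most $6\eta/M$. Let $\sigma=\psi'_+(t)\in[0,6\eta]$ and $\widetilde\Phi(x)=\Phi(x)-\sigma\ip{x}{v}$.

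Because $\sigma$ is a subgradient of $\psi$ at $t$, the point $p=x(t)$ minimizes $\widetilde\Phi$ over $W$. The point $p'=x(t+2\ell)$ satisfies
\[
\widetilde\Phi(p')-\widetilde\Phi(p)=\psi(t+2\ell)-\psi(t)-2\ell\sigma\le12\eta\ell/M=\eta\theta\ell/2 .
\]
Set $u=(p'-p)/\|p'-p\|$ and $m=p+\ell u$. Since $\|p'-p\|\ge\ip{p'-p}{v}=2\ell$, the points $m-\ell u,m,m+\ell u$ lie on the segment $[p,p']$. In particular $\|m\|\le3r'/2\le r$. By convexity, each of the three points is within $\eta\theta\ell/2$ of the minimum value of $\widetilde\Phi$.

\emph{Step Three: nearby stationary points.} We use Ekeland's argument \cite{Ekeland}. Let $z$ be one of the three points, and let $z'$ minimize the coercive function $\widetilde\Phi(x)+\eta\|x-z\|$. Then $\eta\|z'-z\|\le\widetilde\Phi(z)-\widetilde\Phi(z')\le\eta\theta\ell/2$. The optimality condition at $z'$ gives $|\partial H|(z')\le2\eta+\sigma+\eta\le9\eta$. \qed

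\subsection{Proof for Lemma~\ref{lem:freeze}}

For $i\in\{-1,0,1\}$, choose $x_i=m+i\ell u+\zeta_i$ and $g_i\in\partial H(x_i)$ with $\|\zeta_i\|\le\theta\ell$ and $\|g_i\|\le a$. Put $\lambda=4ad/\ell$, $w=y-m$ and $t=|\partial H'|(y)\le3a\sqrt d$.

By the sum and restriction rules, there is $h=h'+\nu u\in\partial H(y)$ with $h'\perp u$ and $\|h'+\lambda w\|=t$. Let $Y=\|h\|+a$, so that $\|h-g_i\|\le Y$. Since $w\perp u$, monotonicity gives
\begin{equation}\label{eq:mono}
0\le\ip{h-g_i}{w-i\ell u-\zeta_i}\le\ip{h'}{w}+a\|w\|-i\ell\nu+|i|\ell a+\theta\ell Y .
\end{equation}

\emph{Step One: the middle point.} Use \eqref{eq:mono} with $i=0$ to bound $\ip{h'}{w}$ from below. Since $2\lambda\theta\ell=0.08a/d$,
\begin{equation}\label{eq:mid}
t^2=\|h'\|^2+2\lambda\ip{h'}{w}+\lambda^2\|w\|^2\ge\|h'\|^2+(\lambda\|w\|-a)^2-a^2-0.08\,aY/d .
\end{equation}

\emph{Step Two: the outer points.} We have
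\[
\ip{h'}{w}+a\|w\|\le(t+a)\|w\|-\lambda\|w\|^2\le\frac{(t+a)^2}{4\lambda}\le\frac{16a^2d}{4\lambda}=a\ell .
\]
So \eqref{eq:mono} with $i=\pm1$ gives
\begin{equation}\label{eq:nu}
|\nu|\le2a+\theta Y .
\end{equation}

\emph{Step Three: combining the bounds.} By \eqref{eq:mid} and the AM--GM inequality,
\[
\|h'\|\le t+a+\sqrt{0.08aY}\le t+1.2a+0.1Y .
\]
With \eqref{eq:nu} and $\theta\le0.01$, this gives $Y\le a+\|h'\|+|\nu|\le t+4.2a+0.11Y$. Hence $Y\le9a\sqrt d$. Substituting back into \eqref{eq:mid} and \eqref{eq:nu},
\[
\|h'\|^2+(\lambda\|w\|-a)^2\le t^2+1.72a^2,\qquad |\nu|\le2.09a .
\]
Therefore $|\partial H|(y)^2\le\|h'\|^2+\nu^2\le t^2+7a^2$. If $t\le a$, the same display gives $\lambda\|w\|\le3a\le\lambda\ell$, so $y\in B(m,\ell)$. \qed

\subsection{Proof for Theorem~\ref{thm:utility}}

Write $(W_j,H_j,o_j,b_j)$ for the state after $j$ completed rounds, and put $a=10\eta$.

\emph{Step One: the initial state.} Let $x^*\in B(0,R)$ minimize $F$. For $g\in\partial H_0(y)$, the vector $h=g-(\eta/R)y$ lies in $\partial F(y)$. Monotonicity gives $\ip{h}{y-x^*}\ge0$, so $\|h\|^2\le\ip{h}{g-(\eta/R)x^*}$ and $\|h\|\le\|g\|+\eta$. Thus
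\begin{equation}\label{eq:init}
|\partial F|(y)\le|\partial H_0|(y)+\eta .
\end{equation}
If $\|g\|\le\eta$, then $(\eta/R)\|y\|=\|g-h\|\le3\eta$. So the initial state is valid.

\emph{Step Two: one round.} Suppose that state $j$ is valid and that the locator succeeds. By (L1), some $x_1\in A_{H_j}(\eta)$ lies within $\omega r$ of $c$. If $r\ne r_0$, then by (L2) some $x_2\in A_{H_j}(\eta)$ has $\|x_2-x_1\|\ge r/4$.

Lemma~\ref{lem:three} gives a pair $(m,u)$ with $m\in B(c,(\omega+1)r)$. Rounding this pair to $\mathcal G(c,r)$ moves each of the three points by at most $\theta\ell/2$. So some candidate has score at most $9\eta$. By Lemma~\ref{lem:facts}(a) and \eqref{eq:eta}, the selected pair has score at most $a$ with probability $1-\beta_1$. In that case Lemma~\ref{lem:freeze} applies with $H'=H_{j+1}$ and shows that state $j+1$ is valid. By a union bound, all steps succeed with probability at least $1-2d\beta_1$.

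\emph{Step Three: the output.} Work on this event, and suppose the algorithm stops in state $j\le d$. The output is within $\Delta$ of some $y\in A_{H_j}(\eta)$. This follows from (L1) if $r=r_0$, from validity if $b_j\le\Delta$, and trivially if $W_j$ is a point.

The point $y$ lies in $W_i$ for every $i\le j$. Backward induction on $i$ with Lemma~\ref{lem:freeze} gives
\[
|\partial H_i|(y)^2\le\eta^2+7a^2(j-i)\le8a^2d .
\]
The right-hand side is below $9a^2d$, so the lemma applies at each step. By \eqref{eq:init}, $|\partial F|(y)\le3a\sqrt d+\eta\le31\sqrt d\,\eta$. \qed

\subsection{Proof for Lemma~\ref{lem:finish}}

Let $\hat x$ be the tilted minimizer \eqref{eq:tilt} of $F+\frac\lambda2\|\cdot-c\|^2$ on $\R^d$, with $\lambda=2dL/(n\eps)$ and $\tau=4G/(n\eps)$. Apply Lemma~\ref{lem:density} to two neighbors, taking $H_0$ to be the part of the objective that they share. The ratio of the two output laws is at most $e^{2G/(n\tau)}(1+L/(n\lambda))^d\le e^\eps$.

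Now take $y\in B(c,G/L)$ whose gradient $g=\nabla F(y)$ has norm at most $\alpha$. Put $h=\nabla F(\hat x)=\xi-\lambda(\hat x-c)$. Monotonicity gives
\[
0\le\lambda\ip{h-g}{\hat x-y}=-\|h-g\|^2+\ip{h-g}{\xi-g+\lambda(c-y)} .
\]
Hence $\|h\|\le2\alpha+\|\xi\|+\lambda G/L$. The norm $\|\xi\|$ has a Gamma law with shape $d$ and scale $\tau$, so $\mathbb E\,e^{\|\xi\|/(2\tau)}=2^d$. By Markov's inequality, $\|\xi\|\le2\tau(d+\log(1/\beta))$ with probability $1-\beta$. \qed

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

In both proofs, $\beta_1=\beta/(2d)$. On every run we have $b_{j+1}=\theta r/384<b_j$, because $r<4b_j$. So $b\le3R$ and $I\le\log_2(12\omega\kappa)$ in every call. We prove the near-stationarity claims. The smooth versions follow by halving the privacy budget and $\beta$ and applying Lemma~\ref{lem:finish}, with privacy parameter $\eps/2$ or $\sqrt\rho$ respectively.

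\subsection{Proof for Lemma~\ref{lem:tv}}

Let $H_0$ be $H$ without the term of the sample in which $D$ and $D'$ differ. It is strongly convex because $q$ is. By Lemma~\ref{lem:density}, both $\mu_D$ and $\mu_{D'}$ dominate $e^{-G/(n\tau)}\mu_0$. Their total variation distance is therefore at most $1-e^{-G/(n\tau)}\le G/(n\tau)$. \qed

\subsection{Proof for Theorem~\ref{thm:approx}}

Set
\begin{gather*}
\eps_1=\frac{\eps}{8\sqrt{d\log(2/\delta)}},\qquad \delta_1=\frac{\delta}{4d},\qquad J=\lceil\log_2(2/\delta_1)\rceil,\\
\eps_2=\frac{\eps_1}{2J},\qquad\delta_2=\frac{\delta_1}{12J},\qquad\beta_2=\frac{\beta_1}{4},\qquad\omega=\frac{d^{3/2}}{\beta_2}.
\end{gather*}
Then $\log(1/(\eps_2\delta_2\beta_2))\le C\Gamma$ and $\log^*(I+1)\le C(\log^*\kappa+\log^*\omega)\le C\sqrt\Gamma\log^*\kappa$. Let $N$ be a multiple of $3$ of order $\eps_2^{-1}\Gamma^{5/2}\log^*\kappa$, with a sufficiently large constant. Choose $\eta$ to be the smallest value that satisfies both \eqref{eq:eta} and
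\begin{equation}\label{eq:eta2}
\eta\ge\frac{1800\,dGN}{nJ}.
\end{equation}
Then $\eta\le CGd^{3/2}\Gamma^3\log^*\kappa/(n\eps)$.

\emph{Step One: the locator.} Let $\tau=\eta/(100d)$, and draw $3N$ independent samples from $\mu_D$.
\begin{enumerate}
\item Group the first $2N$ samples into pairs. For a pair $(X,X')$, let $\iota$ be the least $i\in\{0,\dots,I\}$ with $\|X-X'\|\le r_i$, or $I$ if there is none. Sort the $N$ indices and keep the middle third, in random order. Apply Lemma~\ref{lem:ip}(a) with parameters $(\eps_2,\delta_2,\beta_2)$ to obtain an index $i$. Set $r=r_i$.
\item Partition $W$ by a uniformly shifted grid of cubes with side $2dr/\beta_2$. Apply Lemma~\ref{lem:hist} to the last $N$ samples, with the same parameters. Let $c$ be the center of the returned cube, or $o$ if none is returned.
\end{enumerate}

\emph{Step Two: privacy.} Replacing one index replaces at most one element of the multiset that forms the middle third. So the locator is $(2\eps_2,2\delta_2)$-DP as a function of the $3N$ synthetic samples.

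For neighbors $D,D'$, couple each sample independently using Lemma~\ref{lem:tv}. The number of disagreements is binomial, with mean at most $3NG/(n\tau)\le J/6$ by \eqref{eq:eta2}. It exceeds $J$ with probability at most $(e/6)^J\le\delta_1/2$. By Lemma~\ref{lem:facts}(d), the locator is private as a function of $D$, with parameters
\[
2J\eps_2=\eps_1\qquad\text{and}\qquad 2Je^{\eps_1}\delta_2+\delta_1/2\le\delta_1 .
\]
Theorem~\ref{thm:privacy} and Lemma~\ref{lem:facts}(b) show that the whole algorithm is $(\eps,\delta)$-DP.

\emph{Step Three: success on a valid state.} Write $A=A_H(\eta)$. Since $\mathbb E\|\xi\|\le d\tau$, Markov's inequality gives $\mu_D(A)\ge0.99$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of $\iota$ is uniformly within $1/12$ of the true one, except with probability $\beta_2$. An interior point of the middle third has at least a third of the indices weakly on each side. So, except with probability $2\beta_2$, the returned $i$ satisfies
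\[
\Pr[\iota\le i]\ge1/4\qquad\text{and}\qquad\Pr[\iota\ge i]\ge1/4
\]
for a fresh pair $(X,X')$.

Both points of a fresh pair lie in $A$ with probability at least $0.98$. If $i\ge1$, the second inequality therefore yields two points of $A$ at distance more than $r_{i-1}=r/2$. This proves (L2).

If both points lie in $A$, validity gives $\|X-X'\|\le2b\le r_I$, and hence $\|X-X'\|\le r_\iota$. The first inequality thus gives $\Pr[\|X-X'\|\le r]\ge0.23$. So some ball of radius $r$ has $\mu_D$-mass at least $0.23$.

This ball is independent of the random shift. It lies in a single cube except with probability at most $d\cdot2r/(2dr/\beta_2)=\beta_2$. In that case, except with probability $\beta_2$, the returned cube has mass at least $1/10$ and so meets $A$. Its center is within $\sqrt d\cdot dr/\beta_2=\omega r$ of $A$. This proves (L1).

The total failure probability is at most $4\beta_2=\beta_1$, and Theorem~\ref{thm:utility} completes the proof. \qed

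\subsection{Proof for Theorem~\ref{thm:zcdp}}

Set $\omega=2\sqrt d$, $\eps_1=\sqrt{\rho/d}$ and $\gamma=\eta/6$. Each search below uses Lemma~\ref{lem:nbs} with noise level $\gamma$ and failure probability $\beta_2=\beta_1/(d+1)$. We verify (L1) and (L2) for a valid state, on the event that all of the at most $d+1$ searches succeed.

\emph{Step One: the scale.} For $1\le i\le I$, let
\[
\phi(i):=\inf\big\{\max\{|\partial H|(x),|\partial H|(x')\}:x,x'\in W,\ \|x-x'\|\ge r_{i-1}\big\}-\eta/2 .
\]
This function is nondecreasing and has sensitivity $s$. Let $i$ be the output of the search, and set $r=r_i$.

If $i\ge1$, the infimum in $\phi(i)$ is at most $2\eta/3$, which gives (L2). If $i<I$, the infimum in $\phi(i+1)$ is at least $\eta/3$, so
\begin{equation}\label{eq:diam}
\diam A_H(\eta/5)\le r .
\end{equation}
If $i=I$, then \eqref{eq:diam} follows from validity.

\emph{Step Two: the location.} Fix a public orthonormal basis of the direction space of $W$, and let $v$ be a basis vector. Put $N=\lceil2b/r\rceil$ and $t_k=-b+kr$. For $1\le k\le N$, define
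\[
\phi_+(k):=\inf_{x\in W:\ \ip{x-o}{v}\ge t_k}|\partial H|(x),\qquad \phi_-(k):=\inf_{x\in W:\ \ip{x-o}{v}\le t_k}|\partial H|(x).
\]
The difference $\phi_+-\phi_-$ is nondecreasing and has sensitivity $2s$. At each $k$, one of the two terms vanishes, because the minimizer $x_H$ of $H$ lies in one of the two halfspaces.

Let $k$ be the output of the search on this difference. Then $\phi_+(k)\le\eta/6$ unless $k=0$, and $\phi_-(k+1)\le\eta/6$ unless $k=N$. So $A_H(\eta/5)$ contains a point with $\ip{x-o}{v}\ge t_k$ and a point with $\ip{x-o}{v}\le t_{k+1}$. In the two boundary cases $x_H$ is such a point, by validity.

Since $x_H\in A_H(\eta/5)$, inequality \eqref{eq:diam} gives $\ip{x_H-o}{v}\in[t_k-r,\,t_k+2r]$. Define $c\in W$ by $\ip{c-o}{v}=t_k+r/2$ for each basis vector $v$. Then $\|c-x_H\|\le1.5\sqrt d\,r$, which gives (L1).

\emph{Step Three: the budget.} Let $r^{(j)}$ be the scale returned in round $j$. Since $r^{(j)}<4b_j$, each coordinate search in that round has $N+2\le14b_j/r^{(j)}$. On every run, successful or not, $b_{j+1}\le r^{(j)}$. Hence
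\[
\sum_j\log\frac{b_j}{r^{(j)}}\le\log\frac{b_0}{r_0}\le\log(3\omega\kappa).
\]
The total number of Gaussian queries is therefore always at most
\[
C\sum_j\Big(\log\frac{2+\log_2(12\omega\kappa)}{\beta_2}+d\log\frac{14b_j}{r^{(j)}\beta_2}\Big)\le T:=C\big(d\log\kappa+d^2\log(2d/\beta)\big).
\]
Each query has zCDP parameter at most $(2s)^2/(2\gamma^2)=72s^2/\eta^2$. The exponential mechanisms contribute at most $d\eps_1^2/2=\rho/2$ in total. Choose
\[
\eta=Cs\big(\sqrt{d\log\kappa}+d^{3/2}\log(2d/\beta)\big)/\sqrt\rho .
\]
For a large enough constant, $72Ts^2/\eta^2\le\rho/2$ and \eqref{eq:eta} holds. Lemma~\ref{lem:facts}(c) gives privacy, and Theorem~\ref{thm:utility} gives utility. \qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $\alpha<G$. Let $\Delta=G/L$. Let $\chi(t)=Lt^2/2$ for $0\le t\le\Delta$ and $\chi(t)=G(t-\Delta/2)$ for $t>\Delta$. For any $z$, the function $\chi(\|x-z\|)$ is convex, $G$-Lipschitz and $L$-smooth. Its gradient has norm $G$ whenever $\|x-z\|\ge\Delta$. We also allow a null sample, whose loss is zero.

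\emph{Parts (a) and (b).} Let $P$ be a maximal $2\Delta$-separated subset of $B(0,R)$, so that $|P|\ge(\kappa/2)^d$. Put $N=\lfloor\alpha n/G\rfloor+1\le n$. For $z\in P$, let $D_z$ consist of $N$ copies of the loss $\chi(\|x-z\|)$ and $n-N$ null samples.

Since $GN/n>\alpha$, the output on $D_z$ lies in the open ball of radius $\Delta$ around $z$ with probability at least $3/4$. These balls are disjoint. So one of them has probability at most $1/|P|$ under the all-null dataset $D_\emptyset$. For that $z$ and large $\kappa_0$, the data processing inequality gives
\[
\mathrm{KL}\big(\mathcal M(D_z)\,\|\,\mathcal M(D_\emptyset)\big)\ge\tfrac34\log|P|-\log2\ge\tfrac12d\log\kappa .
\]
By Lemma~\ref{lem:facts}(d), the left side is at most $\eps N$ in case (a) and at most $\rho N^2$ in case (b). In both cases $N\ge Q/2\ge2$ for large $\kappa_0$. Hence $\alpha n/G\ge N-1\ge Q/4$.

\emph{Part (c).} Let $\mathcal X=\{1,\dots,\lfloor\kappa/2\rfloor\}$, and give $i\in\mathcal X$ the loss $\chi(|x_1-2i\Delta|)$. Put
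\[
J=\min\{n,\lfloor1/(5\eps)\rfloor\},\qquad N=\min\big\{\lfloor n/J\rfloor,\ \lceil c_0\log^*|\mathcal X|\rceil-1\big\}.
\]
For large $\kappa_0$ we have $1\le N\le\log^*\kappa$ and $NJ\ge c_1\min\{n,\log^*\kappa/\eps\}$.

Given a list in $\mathcal X^N$, repeat each entry $J$ times and pad with null samples. The resulting instance satisfies Assumptions~\ref{a:lip}--\ref{a:smooth}. Run the algorithm on it, and round $\hat x_1/(2\Delta)$ to the nearest element of $\mathcal X$. By Lemma~\ref{lem:facts}(d), this procedure is $(1/5,\delta/(4\eps))$-DP, and $\delta/(4\eps)\le1/(50N^2)$.

Let $i_-$ and $i_+$ be the smallest and largest entries of the list. Outside the slab $(2i_--1)\Delta<x_1<(2i_++1)\Delta$, the gradient of $F$ has norm $GNJ/n$. If $\alpha<GNJ/n$, the procedure would therefore return an interior point with probability $3/4$. This contradicts Lemma~\ref{lem:ip}(b), since $N<c_0\log^*|\mathcal X|$. Hence $\alpha\ge GNJ/n$. \qed

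\end{document}
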